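\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prb}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\Un}{U}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ann}{Ann}
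\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[An Abel--Ruffini theorem for matrix groups]{An Abel--Ruffini theorem\\ for the distance to a matrix group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all compact connected matrix groups in which the element
nearest to a given matrix can be found by arithmetic, radicals and
singular value decompositions. They are the products of $\SO(n)$,
$\Un(n)$ and $\Sp(n)$ in their standard representations and of five
groups of dimension at most four. The main step is to show that, for every
indecomposable non-classical compact group in every representation, the
Galois group of the critical points of the distance function is the full
symmetric group, modulo the symmetry $x\mapsto -x$ where that is present.
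This result extends to non-compact reductive groups that preserve a
bilinear form, and to arbitrary Euclidean norms on matrices. We also show
that there is no such formula for the real special linear and symplectic
groups of size at least three.
\end{abstract}

\maketitle

\section{Formulas for the nearest matrix}

Fix a finite-dimensional real inner product space $V$, give $\End(V)$ the
Frobenius norm $\|a\|^2=\tr(a^ta)$, and let $G$ be a Zariski-closed
subgroup of $\GL(V)$. For a data matrix $u$ we look for the $x\in G$ at
which $d_u(x):=\|u-x\|^2$ is smallest. For the orthogonal group the answer
is $u(u^tu)^{-1/2}$, and one singular value decomposition produces it.
Baaijens and Draisma \cite{BD} took up the problem for other groups. To
measure how hard the answer is to write down, they used the
\emph{Euclidean distance degree} (ED degree) of \cite{DHOST}, which is the
number $N$ of complex critical points of $d_u$ for general $u$. We address
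the question behind that count.

\begin{prb}\label{prb:main}
For which groups $G$ can the nearest matrix be computed from $u$ by
finitely many arithmetic operations, radicals, and diagonalisations of
Hermitian matrices?
\end{prb}

The Hermitian matrices may have any size and may depend on earlier
results, so singular value and polar decompositions are available without
restriction. The size of $N$ does not decide the matter. The group
$\SO(n)$ has ED degree $2^{n-1}$ and has such a formula, whereas $\SU(3)$
has ED degree $6$ and, as we will see, has none.

Much is known in the positive direction. Nearness problems with enough
symmetry reduce to problems about singular values or eigenvalues
\cite{DLOT,BikD,Wang}, and \cite{NP} is a recent survey. Galois groups were
used to prove negative results for geometric optimisation by Bajaj
\cite{Bajaj}, and for computer vision by Nist\'er, Hartley and Stew\'enius
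\cite{NHS}. Duff \cite{Duff} turns this method into a complexity measure,
computes the Galois group of low-rank approximation, and asks about other
nearest-point problems. Esterov \cite{Esterov} treats general sparse
polynomial systems; the critical equations on a torus are not of that kind,
because they share their coefficients. We know of no earlier determination
of the Galois group for matrix groups in arbitrary representations.

Section~\ref{sec:galois} defines formulas and gives an obstruction to their
existence. Section~\ref{sec:main} contains the main result,
Theorem~\ref{thm:galois}: for an indecomposable non-classical reductive
group preserving a bilinear form, the Galois group induces all permutations
of the critical points, or of the pairs $\pm x$ if they come in such pairs.
The proof is uniform in the group and the representation. In
Section~\ref{sec:compact} we deduce the complete answer to
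Problem~\ref{prb:main} for compact connected groups,
Theorem~\ref{thm:compact}. Whenever the answer is negative for an
indecomposable group, the ED degree turns out to be the exact measure of
complexity: one has to solve a polynomial equation of degree $N$, or $N/2$
if $-1\in G$, even if Hermitian eigenvalues are free. Finally,
Section~\ref{sec:slsp} answers Problem~\ref{prb:main} for the two
non-compact families in \cite{BD}.

\section{The Galois group and closed formulas}\label{sec:galois}

We write $\fg$ for the Lie algebra of $G$, and assume that the
complexification $G_\CC$ is connected and closed in $\End(V_\CC)$. In this
section and the next we allow any positive definite quadratic form $q$ on
$\End(V)$ in place of the squared Frobenius norm, so that $d_u(x)=q(x-u)$.

\subsection*{The covering of critical points}
Put $\cL:=\CC\oplus\End(V_\CC)^*$ and $\varphi(x):=(q(x),x)\in\cL^*$. An
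element $f=(c,l)$ of $\cL$ defines the function
$f(x):=\la f,\varphi(x)\ra=cq(x)+l(x)$ on $G_\CC$. If $c\neq0$, this is
$c\,d_u$ plus a constant, for a unique complex matrix $u$. The variety
\[ I:=\{(f,x)\in\cL\times G_\CC\mid x\text{ is a critical point of }f\} \]
is a vector bundle over $G_\CC$, and $\dim I=\dim\cL$. Let $\pi:I\to\cL$ be
the projection. The tangent vectors to $I$ at $(f,x)$ are the pairs
$(\dot f,v)$ with $d\dot f_x+\Hess_xf(v,\cdot)=0$, so
\begin{equation}\label{eq:image}
\im d\pi_{(f,x)}=\Ann\bigl(d\varphi_x(\ker\Hess_xf)\bigr),
\end{equation}
where $\Ann$ denotes the annihilator. Since $1$ is a non-degenerate
critical point of $d_1$, the map $\pi$ is dominant.

Let $\cL^\circ$ be the largest Zariski-open set over which $\pi$ is a
finite unramified covering, and let $\Omega$ be a fibre. Then $N=|\Omega|$
is the ED degree. The monodromy group $\Gamma$ acts transitively on
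$\Omega$. It equals the Galois group over $\CC(u)$ of the field generated
by the entries of all critical points of $d_u$ \cite{Harris}, and we call
it the \emph{Galois group} of the problem. Set
\[ Z:=\begin{cases}\{\pm1\}&\text{if $-1\in G_\CC$ and $q$ is constant on $G_\CC$,}\\
\{1\}&\text{otherwise,}\end{cases}\qquad M:=N/|Z|. \]
The group $Z$ acts freely on $\Omega$ and commutes with $\Gamma$.

We will use two local facts. First, a non-degenerate critical point of any
$f\in\cL$ continues holomorphically over a small ball around $f$, and the
part of this ball in $\cL^\circ$ is connected. Hence a triple $(f,x,y)$,
with $x,y$ non-degenerate critical points of $f$, determines a
$\Gamma$-orbit on $\Omega\times\Omega$. This orbit is constant in connected
families of triples.

Second, call a critical point a \emph{fold} if the Hessian has a
one-dimensional kernel on which the cubic term of the Taylor series is
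non-zero. A fold has multiplicity two, and near it $\pi$ has the form
$(\tau,z)\mapsto(\tau^2,z)$ in suitable coordinates. These can be taken real
if the fold is real.

\subsection*{Formulas}
For a real matrix $u_0$, let $\cM$ be the field of germs at $u_0$ of
meromorphic functions on $\End(V_\CC)$. It carries the conjugation
$(\sigma h)(u):=\overline{h(\bar u)}$. For general $u_0$, the entries of
the nearest matrix are elements of $\cM$. A \emph{formula of width $w$ at
$u_0$} is a tower of fields
\[ \CC(u)=F_0\subseteq F_1\subseteq\dots\subseteq F_k\subseteq\cM \]
such that $F_k$ contains these entries, and each $F_{j+1}$ is generated
over $F_j$ by one of the following sets together with its image under
$\sigma$:
\begin{enumerate}
\item[(a)] an element of which some positive power lies in $F_j$;
\item[(b)] all eigenvalues of a Hermitian matrix, of any size, with entries
in $F_j$;
\item[(c)] all roots of a non-zero polynomial over $F_j$ of degree at most $w$.
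\end{enumerate}
The formula is \emph{closed} if it uses only (a) and (b). We say that $G$
\emph{has} a formula of a given kind if there is one at each point of a
dense set of real matrices.

Eigenvectors are obtained from eigenvalues by linear algebra and square
roots. An algorithm that performs a bounded number of the operations above,
and may branch on signs, gives a formula in our sense, because its
intermediate results are semialgebraic and hence analytic on a dense open
set. By the primitive element theorem there is always a formula of width
$M$: solve one equation of degree $M$ and, if $Z\neq\{1\}$, take a square
root.

The following obstruction is a variant of the arguments in
\cite{Bajaj,NHS,Duff}. It uses only the familiar fact that Hermitian
matrices have real eigenvalues.

\begin{prop}\label{prop:obstruction}
Let $u_0$ be a real matrix with $d_{u_0}$ in $\cL^\circ$, and let $\Omega$
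be its set of critical points. Suppose that $\Omega'\subseteq\Omega$ is
stable under $Z$ and complex conjugation, contains a non-real point, and
has $m:=|\Omega'/Z|\geq5$. Suppose also that the stabiliser of $\Omega'$ in
$\Gamma$ induces at least the alternating group on $\Omega'/Z$. If the
nearest matrix lies in $\Omega'$, then there is no formula of width less
than $m$ at $u_0$.
\end{prop}

To see this, note first that $\sigma$ acts non-trivially on $\Omega'/Z$.
Indeed, if $Z=\{\pm1\}$, then $q$ is a positive constant on $G_\CC$, which
rules out $\bar x=-x$. Let $K\subseteq\cM$ be generated over $\CC(u)$ by
the entries of all critical points. Given a tower of width $w<m$, put
$\Gamma_j:=\Gal(KF_j/F_j)\subseteq\Gamma$, and let $A_j$ be the group
induced on $\Omega'/Z$ by the stabiliser of $\Omega'$ in $\Gamma_j$. We
show by induction that $A_j$ contains the alternating group.

The extension $F_{j+1}/F_j$ is Galois. So $A_{j+1}$ is normal in $A_j$, and
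$A_j/A_{j+1}$ is a subquotient of $\Gal(F_{j+1}/F_j)$. As $m\geq5$, it is
enough to show that $A_{j+1}$ is non-trivial. In case (a) the group
$\Gal(F_{j+1}/F_j)$ is abelian, and in case (c) it embeds in $S_w\times S_w$.
Neither has the alternating group of degree $m$ as a subquotient. In case
(b), lift $\gamma\in\Gamma_j$ to $KF_{j+1}$. The lift permutes the
eigenvalues and $\sigma$ fixes each of them, so
$\sigma\gamma\sigma^{-1}\gamma^{-1}\in\Gamma_{j+1}$. The alternating group
has trivial centraliser in $S_m$, so one of these commutators gives a
non-trivial element of $A_{j+1}$. Hence $A_k$ is transitive, and no point
of $\Omega'$ has all its entries in $F_k$. This proves the proposition.

\section{Groups preserving a bilinear form}\label{sec:main}

Call $G_\CC$ \emph{decomposable} if $V_\CC=V_1\oplus V_2$ with $V_i\neq0$
and $G_\CC=G_1\times G_2$ with $G_i\subseteq\GL(V_i)$. Call it
\emph{classical} if it is $\SO_n(\CC)$ or $\Sp_{2n}(\CC)$ acting on a sum
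of copies of the standard representation, or $\GL_n(\CC)$ acting on a sum of
copies of $\CC^n\oplus(\CC^n)^*$. Here $n\geq1$, so the trivial group is
classical. We use the same words for $G$.

\begin{thm}\label{thm:galois}
Assume that $G_\CC$ is connected and reductive, preserves a non-degenerate
bilinear form on $V_\CC$, and is indecomposable and not classical. Let $q$
be any positive definite quadratic form on $\End(V)$.
\begin{enumerate}
\item If $Z=\{1\}$, then $\Gamma$ is the symmetric group $S_N$.
\item If $Z=\{\pm1\}$, then $\Gamma$ is the group $W(B_M)$ of all signed
permutations or its subgroup $W(D_M)$ of index two. In particular, it
induces $S_M$ on $\Omega/Z$.
\item For $u$ in a non-empty open set of real matrices, $d_u$ has non-real
critical points. If $M\geq5$, then $G$ has no formula of width less than
$M$, and in particular no closed formula.
\end{enumerate}
\end{thm}

A compact group preserves a bilinear form in every real representation. So
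does every real form of a simple group of type $A_1$, $B_n$, $C_n$,
$D_{2n}$, $G_2$, $F_4$, $E_7$ or $E_8$, and so does every semisimple group
in its adjoint representation.

The usual route to a symmetric group, due to Harris \cite{Harris}, is to
find a transposition and to prove double transitivity by counting
dimensions. For us that count would involve $\dim(\fg_\CC\cap g\fg_\CC)$
for all $g\in G_\CC$, which is hard to control. We therefore count only on
a maximal torus. To pass to the whole group, we find a complete projective
line in $\PP(\cL)$ along which some critical point on the torus is always
non-degenerate. The hypotheses of the theorem are in force for the rest of
this section.

\subsection*{The weights}
Let $a\mapsto a^*$ be the adjoint for the invariant bilinear form. Thus
$x^*=x^{-1}$ on $G_\CC$ and $b^*=-b$ on $\fg_\CC$. Let $T\subseteq G_\CC$
be a maximal torus, with Lie algebra $\ft$, rank $r$, and Weyl group $W$.

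If $q$ is not constant on $G_\CC$, then its differential is non-zero at
some real point $g\in G$. Replacing $q$ by $x\mapsto q(gx)$ amounts to a
real linear change of coordinates in our problem. After this replacement we
can and do choose $T$ such that $dq_1$ is non-zero on $\ft$.

Let $V_\mu$ be the weight spaces and $X$ the set of non-zero weights. Then
$X=-X$, and $X$ generates the character lattice of $T$. Let $E\subseteq X$
contain one weight from each pair $\pm\mu$. We write $\rk$ for the dimension
of the span of a set of weights. Note that $V_\CC$ has no non-zero invariant
vectors, as $G_\CC$ is indecomposable and non-trivial.

\begin{prop}\label{prop:weights}
We have $|E|\geq2$, and
\begin{equation}\label{eq:conn}
\rk E_1+\rk E_2>r\quad\text{whenever $E=E_1\sqcup E_2$ with $E_1,E_2\neq\emptyset$.}
\end{equation}
\end{prop}

For the proof, let $X=X_1\sqcup\dots\sqcup X_k$ be the finest partition
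whose parts have independent spans. The group $W$ permutes the parts.
Suppose that it is not transitive on them. Then $\ft^*=U_1\oplus U_2$ for
non-zero $W$-stable rational subspaces with $X\subseteq U_1\cup U_2$. Each
root lies in one $U_i$, and its reflection is trivial on the other. So
$\fg_\CC=\fg_1\oplus\fg_2$, where the algebraic ideal $\fg_i$ is spanned by
$\Ann U_{3-i}$ and the root spaces for the roots in $U_i$. On an irreducible
summand of $V_\CC$ with highest weight in $U_i$, the ideal $\fg_{3-i}$ acts
trivially. Thus $G_\CC$ is decomposable, a contradiction.

So $W$ is transitive on the parts. If $k>1$, then some reflection $s_\alpha$
moves $X_1$ to another part. The map $s_\alpha-1$ has rank one and is
injective on the span of $X_1$, so all parts have rank one. For
$\mu\in X_1$ there is then no weight strictly between $\mu$ and
$s_\alpha\mu$. Hence $\la\mu,\alpha^\vee\ra=\pm1$, and $X_1=\{\pm\mu\}$.

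Therefore, if the proposition fails, then
$X=\{\pm\epsilon_1,\dots,\pm\epsilon_r\}$ for a basis of the character
lattice, and $W$ acts by signed permutations, transitively on the indices.
Every root is a difference of weights, so it has the form
$\pm\epsilon_i\pm\epsilon_j$, $\pm\epsilon_i$ or $\pm2\epsilon_i$. The roots
of the first form define a connected graph on the indices. After changing
signs along a spanning tree we have $S_r\subseteq W$, and all
$\epsilon_i-\epsilon_j$ are roots. The root datum is then that of $\GL_r$,
$\SO_{2r}$, $\SO_{2r+1}$ or $\Sp_{2r}$, and the only dominant weights in $X$
are the highest weights of the standard representation and its dual. So
$G_\CC$ is classical. This contradiction proves the proposition.

\medskip
We record three consequences.
\begin{enumerate}
\item[(W1)] \emph{No non-zero $h\in\ft$ is annihilated by all but one of the
weights in $E$.} This is \eqref{eq:conn} with $|E_1|=1$.
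\item[(W2)] \emph{Every $\mu_1\in X$ belongs to a circuit.} By this we mean a
minimal dependent set $\mu_1,\dots,\mu_k\in X$, no two equal up to sign,
whose integer relations are the multiples of $\sum n_i\mu_i=0$ with all
$n_i>0$. This follows from (W1) and $X=-X$. Note that $\sum n_i\geq3$.
\item[(W3)] \emph{If $t\in T$ has $t^\mu=-1$ for all $\mu\in X$, then $t=-1$.}
Otherwise $V_0\neq0$. As there are no invariants, some root $\alpha$ is then
a weight. If $\la\mu,\alpha^\vee\ra>0$ for some $\mu\in X$, then
$\mu-\alpha$ is a weight with $t^{\mu-\alpha}=1$, so $\mu=\alpha$. This
contradicts (W1) for $h=\alpha^\vee$.
\end{enumerate}

\subsection*{Critical points on the torus}
Let $\pi_\mu$ be the projection onto $V_\mu$ along the other weight spaces.
For $p\in\CC^X$ define the linear function
\[ f_p(x):=\sum_{\mu\in X}p_\mu\frac{\tr(\pi_\mu x)}{\dim V_\mu}. \]
This embeds $\CC^X$ in $\cL$. For $t\in T$ we have $f_p(t)=\sum p_\mu t^\mu$
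and $f_p(tx)=f_{t\cdot p}(x)$, where $(t\cdot p)_\mu:=t^\mu p_\mu$. The
function $f_p$ is invariant under conjugation by $T$, so it vanishes on root
vectors. Hence a point of $T$ is critical for $f_p$ on $G_\CC$ as soon as it
is critical on $T$.

We use the even and odd coordinates $e_\mu:=p_\mu+p_{-\mu}$ and
$o_\mu:=p_\mu-p_{-\mu}$, for $\mu\in E$. The identity is critical precisely
when $p$ lies in the linear space
\[ S:=\Bigl\{p\Bigm|\sum_{\mu\in E}o_\mu\,\mu=0\Bigr\}. \]
The Hessian at the identity is then the quadratic form $b\mapsto f_p(b^2)$
on $\fg_\CC$. Choose root vectors with $[x_\alpha,x_{-\alpha}]=\alpha^\vee$.
For $b=h+\sum b_\alpha x_\alpha$ with $h\in\ft$, invariance gives
\[ f_p(b^2)=\sum_{\mu\in E}e_\mu\,\mu(h)^2+\sum_{\alpha>0}\ell_\alpha\,b_\alpha b_{-\alpha},
\qquad \ell_\alpha:=\sum_{\mu\in X}c_\alpha(\mu)\,p_\mu, \]
where $c_\alpha(\mu)$ is the average eigenvalue of
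$x_\alpha x_{-\alpha}+x_{-\alpha}x_\alpha$ on $V_\mu$.

That operator is self-adjoint, so $c_\alpha(-\mu)=c_\alpha(\mu)$ and
$\ell_\alpha=\sum_{\mu\in E}c_\alpha(\mu)e_\mu$. It also equals
$\alpha^\vee+2x_{-\alpha}x_\alpha$, and $x_{-\alpha}x_\alpha$ has
non-negative eigenvalues. Hence
$c_\alpha(\mu)\geq|\la\mu,\alpha^\vee\ra|$. By the Cauchy--Binet formula, the
determinant of the Hessian on $\ft$ is
\[ \psi(e)=\sum_{E'\subseteq E,\ |E'|=r}\det(E')^2\prod_{\mu\in E'}e_\mu. \]
So the identity is non-degenerate if and only if
\[ D(e):=\psi(e)\prod_{\alpha>0}\ell_\alpha(e)\neq0, \]
and each factor is a non-zero polynomial in $e$ with non-negative
coefficients. It follows that
\[ J:=\{(p,t)\in\CC^X\times T\mid t\text{ is a non-degenerate critical point of $f_p$ on }G_\CC\} \]
is isomorphic to $T\times\{p\in S\mid D\neq0\}$. Thus $J$ is non-empty and
irreducible, and by the implicit function theorem it is \'etale over $\CC^X$.

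\subsection*{A fold}
The polynomial $\psi$ is a configuration polynomial in the sense of
\cite{BEK}. Its irreducibility under \eqref{eq:conn} is well known, and comes
out of the next proof as well.

\begin{prop}\label{prop:fold}
The polynomial $\psi$ is irreducible. For general $a\in\ft$ there is a
$p\in S$ such that $f_p$ has a fold at $1$ with kernel $\CC a$, both on $T$
and on $G_\CC$.
\end{prop}

Consider the pairs $(e,[a])\in\CC^E\times\PP(\ft)$ with
$\sum e_\mu\mu(a)\mu=0$. They form a variety that maps onto the hypersurface
$\psi=0$. The part on which exactly the weights in $F\subsetneq E$ vanish at
$a$ has dimension at most
\[ (r-\rk F-1)+\bigl(|E|-\rk(E\setminus F)\bigr). \]
For $F\neq\emptyset$ this is less than $|E|-1$ by \eqref{eq:conn}. For
$F=\emptyset$ we get a vector bundle $\Sigma$ over an open subset of
$\PP(\ft)$, with $\dim\Sigma=|E|-1$. So the hypersurface is irreducible, and
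$\Sigma$ dominates it with finite general fibres. As $\psi$ has degree at
most one in each variable, it is irreducible. Moreover, at a general point
of $\Sigma$ the Hessian on $\ft$ has kernel exactly $\CC a$.

Next, no $\ell_\alpha$ vanishes on all of $\Sigma$. Otherwise $\ell_\alpha$
is proportional to $\psi$, so that $r=1$ and $c_\alpha(\mu)=\kappa j^2$ for
a constant $\kappa$, where $j:=|\la\mu,\alpha^\vee\ra|$. For the largest value
$j_0$ of $j$ we have $c_\alpha(\mu)=j_0$, so $\kappa=1/j_0$. Since
$|E|\geq2$, a value $0<j<j_0$ also occurs, and it violates
$c_\alpha(\mu)\geq j$.

Finally, the cubic term on the kernel is a non-zero multiple of
$f_p(a^3)=\sum o_\mu\mu(a)^3$, and $o$ can be chosen independently of $e$.
Take for $o$ the relation of a circuit, so that this sum is
$\sum n_i\mu_i(a)^3$. If $k=2$, it equals
$n_1(1-n_1^2/n_2^2)\mu_1(a)^3$, and $n_1\neq n_2$. If $k\geq3$, then it
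contains the monomial $\mu_1^2\mu_2$ when written in the independent forms
$\mu_1,\dots,\mu_{k-1}$. So it is non-zero for general $a$, which completes
the proof.

\subsection*{A transposition}
Call $x,y\in\Omega$ \emph{linked} if $y\notin Zx$ and $\Gamma$ contains the
permutation $\prod_{z\in Z}(zx\ \,zy)$. This relation is $\Gamma$-invariant.
By the first local fact in Section~\ref{sec:galois}, it therefore makes sense
for non-degenerate critical points of any $f\in\cL$. To get a linked pair
from a fold, we must show that nothing else ramifies at the same time. The
reason is that a general tangent vector to $G_\CC$ determines its base point
up to sign.

\begin{prop}\label{prop:rigid}
Let $a\in\ft$ be general. If $g\in G_\CC$ and $ga\in\fg_\CC$, then $g=\pm1$.
\end{prop}

We may assume that the numbers $\mu(a)^2$, $\mu\in E$, are non-zero and
distinct. By \eqref{eq:conn} we may also assume that
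$a\notin\Ann E_1+\Ann E_2$ for every partition of $E$ into two non-empty
parts. Put $b:=ga$. From $b^*=-b$ we get $b=ag^{-1}$, so
$b^2=(ag^{-1})(ga)=a^2$. In particular, $b$ commutes with $a^2$.

The centraliser of $a^2$ in $\fg_\CC$ is $T$-stable, so it is spanned by
$\ft$ and some root vectors. Suppose that it contains $x_\alpha$. For each
$\mu\in X$ with $\la\mu,\alpha^\vee\ra<0$ we have $x_\alpha V_\mu\neq0$. Hence
$(\mu+\alpha)(a)^2=\mu(a)^2$, and so $\mu+\alpha=-\mu$. This contradicts
(W1). Therefore $b\in\ft$, and $\mu(b)=\pm\mu(a)$ for each $\mu\in E$.

Since $2a=(a+b)+(a-b)$, the second assumption on $a$ forces all these signs
to agree. So $g$ acts as a single scalar $\pm1$ on
$\im a=\bigoplus_{\mu\in X}V_\mu$. It also preserves the orthogonal
complement $V_0$ of this space. Thus $g$ centralises $T$ and lies in $T$.
Now (W3) finishes the proof.

\begin{prop}\label{prop:linked}
For general $a\in\ft$, the two critical points into which the fold of
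Proposition~\ref{prop:fold} splits are linked.
\end{prop}

Let $B\subseteq\cL$ be the smooth local branch hypersurface of this fold.
Each $f\in B$ has a fold at a point $x$ near $1$, with kernel $\CC xa'$ for
some $a'\in\fg_\CC$ near $a$. By \eqref{eq:image}, the conormal line of $B$
at $f$ is spanned by
\[ \nu:=\bigl(dq_x(xa'),\,xa'\bigr). \]
As $a$ is regular, $a'$ is conjugate to an element of $\ft$ near $a$. So
$(a')^2\neq0$, and the conclusion of Proposition~\ref{prop:rigid} holds for
$a'$. By our choice of $T$, we also have $dq_x(xa')\neq0$ unless $q$ is
constant on $G_\CC$.

Pass to a point of $B$ near which $\cL\setminus\cL^\circ$ coincides with $B$,
and take local coordinates $(w,z)$ with $B=\{w=0\}$. Let $y$ be any critical
point that is moved by a small loop around $B$. After substituting a power
of $\tau$ for $w$, it becomes a meromorphic function of $(\tau,z)$ that is
holomorphic for $\tau\neq0$.

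Suppose that $y$ has a pole, say $\varphi(y)=\tau^{-j}\varphi_0(z)+\cdots$
with $j>0$ and $\varphi_0\neq0$. Criticality gives
$\la f,\partial_\tau\varphi(y)\ra=\la f,\partial_{z_i}\varphi(y)\ra=0$, and
differentiating once more yields
\[ \la\partial_{z_i}f,\partial_\tau\varphi(y)\ra=\la\partial_\tau f,\partial_{z_i}\varphi(y)\ra. \]
The coefficient of $\tau^{-j-1}$ shows that $\varphi_0(z)$ is conormal to
$B$. So for general $z$ the matrix $\tau^jy$ tends to a non-zero multiple of
$xa'$. But $(\tau^jy)^*(\tau^jy)=\tau^{2j}$ tends to zero, while
$(xa')^*(xa')=-(a')^2\neq0$. This is a contradiction.

Hence $y$ is holomorphic, and $y_0:=y(0,z)$ lies in $G_\CC$. It is a
degenerate critical point, because the loop moves $y$. Varying $z$ shows that
the image of $d\pi$ at $(f,y_0)$ contains the tangent space of $B$. By
\eqref{eq:image}, the vector $\nu$ lies in the image of $d\varphi_{y_0}$. In
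particular $xa'\in y_0\fg_\CC$, so $y_0=\pm x$ by
Proposition~\ref{prop:rigid}. If $y_0=-x$, then the first coordinate of $\nu$
gives $dq_x(xa')=dq_{-x}(xa')=-dq_x(xa')$, so $q$ is constant. Thus
$y_0\in Zx$ in all cases. Exactly two critical points tend to each point of
$Zx$, and the loop exchanges them. This proves the proposition.

\subsection*{Pairs on the torus}
Regard the linked pairs as the edges of a graph on $\Omega$, and call its
connected components \emph{blocks}. The group $\Gamma$ permutes the blocks.
Our aim is to show that there is only one.

\begin{prop}\label{prop:pairs}
If $(p,s),(p,t)\in J$, then $s$ and $t$ lie in the same block.
\end{prop}

Let $J_2$ be the variety of such triples $(p,s,t)$ with $t\neq\pm s$. It is
\'etale over $\CC^X$, so it has pure dimension $|X|$. We claim that it is
irreducible. Put $g:=s^{-1}t$, let $E_\pm$ be the set of $\mu\in E$ with
$g^\mu=\pm1$, and let $E_0$ be the rest of $E$.

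For fixed $s$ and $t$, criticality consists of the $2r$ linear equations
$\sum o_\mu\mu=0$ and $\sum o'_\mu\mu=0$ on $p$. Here $o$ and $o'$ are the odd
coordinates of $s\cdot p$ and $t\cdot p$. The forms $o_\mu,o'_\mu$ are
independent for $\mu\in E_0$, and $o'_\mu=\pm o_\mu$ for $\mu\in E_\pm$. A
dependency among the equations is therefore a pair $h,h'\in\ft$ with
$h\pm h'\in\Ann(E_0\cup E_\pm)$ for both signs. These pairs form a space of
dimension
\[ k=2r-\rk(E_0\cup E_+)-\rk(E_0\cup E_-)\leq r-\rk E_0. \]
For a given partition, $g$ ranges over a set of codimension at least
$\rk(E_+\cup E_-)$. So the triples with that partition form a set of
dimension at most
\[ |X|+k-\rk(E_+\cup E_-). \]
By \eqref{eq:conn}, this is less than $|X|$ if $\emptyset\neq E_0\neq E$, and
also if $E_0=\emptyset$ and both $E_\pm$ are non-empty. The cases $E_\pm=E$
give $g=\pm1$ by (W3), and were excluded. The remaining case $E_0=E$ gives an
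open subset of a vector bundle over an open subset of $T\times T$. This
proves the claim.

Perturbing the fold of Proposition~\ref{prop:fold} within $\CC^X$ gives a
triple in $J_2$, whose two points are linked by
Proposition~\ref{prop:linked}. So the same holds for every triple in $J_2$.
It remains to treat $t=-s$. The image of $J_2$ is open and dense in $J$, so
after a small deformation of $(p,s,-s)$ there is a $t'$ with
$(p,s,t')\in J_2$. Then $t'$ is linked to both $s$ and $-s$, and we are done.

\subsection*{Positivity}
The next statement is the key step. It fails for $\SO(2)$, since
$p_1t+p_{-1}t^{-1}$ has no non-degenerate critical point when
$p_1p_{-1}=0$.

\begin{prop}\label{prop:codim}
The complement of the image of $J$ in $\CC^X$ has codimension at least two.
\end{prop}

The image is open, non-empty, and stable under $T$ and under scalars. Suppose
that its complement has a component $Q=0$, with $Q$ an irreducible
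polynomial. The connected group $T\times\CC^*$ preserves this component. So
$Q$ is homogeneous, and $Q(t\cdot p)=t^\chi Q(p)$ for some character $\chi$.
In particular, $|Q|$ is invariant under the maximal compact subgroup $T_c$ of
$T$.

On $S$, the polynomial $Q$ has no zeros outside $D=0$. So, up to a scalar,
its restriction to $S$ is a non-empty product of powers of $\psi$ and the
$\ell_\alpha$. This is a polynomial $Q_0(e)$ with non-negative coefficients.
Let $e_{\mu_1}$ be a variable that occurs in it. We will construct
$p\in\CC^X$ and $t\in T_c$ such that
\begin{equation}\label{eq:witness}
p_\mu=p_{-\mu}>0\ \text{ for all }\mu,\qquad t\text{ is critical for }f_p,\qquad t^{\mu_1}\neq\pm1.
\end{equation}
Then $p$ and $t\cdot p$ both lie in $S$, with even coordinates $e_\mu>0$ and
$e_\mu\Re t^\mu$, respectively. As $Q_0$ has non-negative coefficients and
$|\Re t^{\mu_1}|<1$, we get $|Q(t\cdot p)|<|Q(p)|$, a contradiction.

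For the construction, extend $\mu_1$ to a circuit $\sum n_j\mu_j=0$, and put
$\zeta:=\exp(2\pi i/\sum n_j)$. Then $\Im\zeta>0$ by (W2). The rule
$\mu_j\mapsto\zeta$ defines a unitary character of the lattice generated by
the circuit, and this extends to the whole character lattice. So the set
\[ C:=\{t\in T_c\mid t^{\mu_j}=\zeta\text{ for all }j\} \]
is a non-empty coset of a closed subgroup. Let $E'$ consist of the weights in
$E$ other than the $\pm\mu_j$, and let $t\in C$ maximise
$\sum_{\mu\in E'}\Re t^\mu$. By the Lagrange multiplier rule,
\[ \sum_{\mu\in E'}\Im(t^\mu)\,\mu=\sum_j\lambda_j\mu_j \]
for some real $\lambda_j$. Set $p_{\pm\mu}:=1$ for $\mu\in E'$ and
$p_{\pm\mu_j}:=(Rn_j-\lambda_j)/\Im\zeta$, with $R$ so large that these
numbers are positive. Then $\sum_{\mu\in X}p_\mu t^\mu\mu=2iR\sum n_j\mu_j=0$.
So \eqref{eq:witness} holds, and the proposition follows.

\subsection*{From the torus to the group}
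We can now prove Theorem~\ref{thm:galois}. Scaling a function does not change
its critical points, so we work over $\PP(\cL)$. By
Proposition~\ref{prop:codim}, there is a projective line
$\Lambda\subseteq\PP(\CC^X)\subseteq\PP(\cL)$ such that \emph{every}
$p\in\Lambda$ has a non-degenerate critical point on $T$. For each $p$ choose
one, and continue it to a holomorphic family $y_p$ of non-degenerate critical
points over a small Fubini--Study ball $U_p\subseteq\PP(\cL)$ centred at $p$.
Over the disc $U_p\cap\Lambda$ the family $y_p$ stays on $T$, by the implicit
function theorem on $T$ and uniqueness of continuation.

If two such balls meet, then their intersection is convex and contains a
point of $\Lambda$, because $\Lambda$ is totally geodesic. By
Proposition~\ref{prop:pairs}, the two families lie in the same block at that
point, and hence over the whole intersection. So the blocks of the $y_p$ fit
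together to a continuous choice of one block over $U\cap\PP(\cL^\circ)$,
where $U:=\bigcup_pU_p$.

The open set $U$ contains all lines close to $\Lambda$, so it contains a
general line $\Lambda'$ of $\PP(\cL)$. As $I$ is irreducible, Bertini's
theorem shows that the covering is connected over
$\Lambda'\cap\PP(\cL^\circ)$. Our chosen blocks form an open and closed
subset of that covering. Hence there is only one block.

If $Z=\{1\}$, then $\Gamma$ contains the transpositions along the edges of a
connected graph, so $\Gamma=S_N$. If $Z=\{\pm1\}$, label $\Omega$ by
$\pm1,\dots,\pm M$ in such a way that a spanning tree of the graph on
$\Omega/Z$ lifts to the positive labels. Then $\Gamma$ contains the unsigned
permutations. By connectedness, some $i$ is linked to some $-j$ with
$i,j>0$ and $i\neq j$. Together these permutations generate $W(D_M)$. Since
$\Gamma\subseteq W(B_M)$, this proves (1) and (2).

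For (3), Proposition~\ref{prop:fold} and conjugation show that a general
$a\in\fg_\CC$ spans the kernel of a fold at $1$ of some linear function. We
may take $a$ real. The linear functions $l$ with $l(b)=l(ab+ba)=0$ for all
$b\in\fg_\CC$ form a vector space defined over $\RR$, in which having a fold
is a non-empty Zariski-open condition. So there is a real fold. On one side of
its branch hypersurface lies an open set of real $(c,l)\in\cL$ with two
non-real critical points. Those with $c\neq0$ give the required open set of
matrices $u$. Proposition~\ref{prop:obstruction}, with $\Omega'=\Omega$, now
completes the proof of Theorem~\ref{thm:galois}.

\section{Compact groups}\label{sec:compact}

From now on we use the Frobenius norm. In this section $G$ is connected and
preserves the inner product, so $q$ is constant and $Z=G\cap\{\pm1\}$.
Connected normal subgroups of $G_\CC$ are defined over $\RR$, and so are their
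fixed spaces. Hence $G$ is a product of indecomposable groups acting on
mutually orthogonal subspaces of $V$. The classical ones are $\SO(n)$,
$\Un(n)$ and $\Sp(n)$, acting on sums of copies of $\RR^n$, $\CC^n$ and
$\mathbb H^n$.

\subsection*{The ED degree}
To apply Theorem~\ref{thm:galois} we need the number $N$. It follows directly
from two known results. Let $d=\dim G>0$. Let $\Delta$ be the convex hull of
the weights, and let $|\xi|_\Delta$ be the norm with unit ball $\Delta$. Let
$\mathcal C$ be the dominant chamber, with Lebesgue measure normalised so
that the character lattice has covolume one. Put
\[ P:=\prod_{\alpha>0}(1-\partial_\alpha)\ \prod_{\alpha>0}\frac{\la\xi,\alpha^\vee\ra}{\la\rho,\alpha^\vee\ra}, \]
where $\partial_\alpha$ is the derivative in the direction $\alpha$ and $\rho$
is half the sum of the positive roots.

Let $Y$ be a general affine hyperplane section of $G_\CC$. Kaveh
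\cite[Theorem~1.0.2]{Kaveh} shows that a general linear function has
$(-1)^{d-1}\chi(Y)$ critical points on $G_\CC$; see also
\cite[Theorem~3.1]{MRW}. As $q$ is constant, this number is $N$. Kiritchenko
\cite[Theorem~1.2 and the formula following it]{Kir} shows, in our notation,
that
\[ (-1)^{d-1}\chi(Y)=\sum_k(k+r)!\int_{\Delta\cap\mathcal C}(P^2)_k\,d\xi, \]
where $(P^2)_k$ is the homogeneous part of degree $k$. By homogeneity, the
$k$-th term is the integral of $(P^2)_k\,e^{-|\xi|_\Delta}$ over
$\mathcal C$. So their results combine to
\begin{equation}\label{eq:degree}
N=\int_{\mathcal C}P(\xi)^2\,e^{-|\xi|_\Delta}\,d\xi.
\end{equation}

\begin{ex}\label{ex:rankone}
For a torus, \eqref{eq:degree} is the normalised volume of $\Delta$. For a
faithful representation of $\SU(2)$ with largest weight $m$ it is
\[ \int_0^\infty(\xi-2)^2e^{-\xi/m}\,d\xi=2m^3-4m^2+4m. \]
For $\SO(3)$ we get half of this. The values $4,40,156,400$ for $m=2,4,6,8$
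are those computed in \cite{BD}, and \eqref{eq:degree} answers Problems~3.7
and~3.8 there for connected groups. By Theorem~\ref{thm:galois}, the last
three cases have Galois groups $S_{40}$, $S_{156}$ and $S_{400}$. For
$\SU(3)$ on $\CC^3$ we get $N=6$ and Galois group $S_6$.
\end{ex}

\subsection*{The groups with a closed formula}

\begin{thm}\label{thm:compact}
A compact connected group preserving the inner product has a closed formula
if and only if each of its indecomposable factors is, up to repeating
irreducible summands, either $\SO(n)$, $\Un(n)$ or $\Sp(n)$ in its standard
representation, or one of the five groups of complex matrices
\[ \diag(z,z^2),\quad\diag(z,z^3),\quad\diag(zw,z,zw^{-1}),\quad\diag(zg,z),\quad\diag(zg,g), \]
where $z,w\in\Un(1)$ and $g\in\SU(2)$. For every other indecomposable group,
the least width of a formula is $N$ if $-1\notin G$ and $N/2$ if $-1\in G$,
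with $N$ given by \eqref{eq:degree}.
\end{thm}

The problem for a product splits into the problems for its factors, each of
which depends on one diagonal block of $u$. Adjoining the other entries of
$u$ to the base field does not change the Galois group of a factor, so the
proof of Proposition~\ref{prop:obstruction} still applies to that factor. We
may therefore assume that $G$ is indecomposable.

For the classical groups the formulas are well known. Replace $u$ by its
orthogonal projection onto the linear span of $G$. For $\Un(n)$ and $\Sp(n)$
the nearest orthogonal matrix $u(u^tu)^{-1/2}$ then lies in $G$. For $\SO(n)$
one changes the sign of the smallest singular value if the determinant is
negative \cite[Section~3]{BD}.

Now let $G$ be non-classical. If $M\leq4$, then $\Gamma$ is solvable and
radicals suffice. If $M\geq5$, then Theorem~\ref{thm:galois} shows that the
least width is $M$. So it remains to show that $M\leq4$ holds for exactly the
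five listed groups.

Suppose first that $r=1$. For a circle, we may take $E$ to be a set of at
least two positive integers with greatest common divisor one. Then
$N=2\max E$, and $-1\in G$ if and only if all of them are odd. So $M\leq4$
exactly for $E=\{1,2\}$ and $E=\{1,3\}$, the first two groups. For $\SU(2)$,
Example~\ref{ex:rankone} gives $N\geq30$ if $m\geq3$, while for $m=2$ we have
$N=8$ and $-1\notin G$. For $\SO(3)$ we have $m\geq4$ and $N\geq40$.

Suppose next that $r\geq2$ and $M\leq4$. The critical points of the $f_p$ on
$T$ form the irreducible variety $T\times S$, of dimension $|X|$, in which $J$
is dense. So for general $p$ all of them are non-degenerate on $G_\CC$, and
they persist when $f_p$ is perturbed in $\cL$. Hence $N\geq v$, where $v$ is
the normalised volume of $\Delta$.

Choose $\mu_1,\dots,\mu_r\in X$ with $\delta:=|\det(\mu_1,\dots,\mu_r)|$
maximal. Then $v\geq2^r\delta$, with equality only if $\Delta$ is the convex
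hull of the $\pm\mu_i$. Since $|E|>r$ by (W1), equality is impossible when
$\delta=1$. So in all cases
\[ 2^r<v\leq N\leq4|Z|\leq8. \]
This forces $r=2$, $-1\in G$ and $\delta\leq2$. Every weight takes the value
$-1$ at $-1\in T$. Thus zero is not a weight, and no weight is a sum of two
weights.

If $\delta=1$, then a third element of $E$ would be $\pm\mu_1\pm\mu_2$ by
maximality, which we have just excluded. So $\delta=2$, and $\Delta$ is the
parallelogram with vertices $\pm\mu_1,\pm\mu_2$. Its other non-zero lattice
points are among $\pm\mu_i/2$ and $(\pm\mu_1\pm\mu_2)/2$. The former cannot be
weights, and only one opposite pair of the latter can. In suitable coordinates
on the character lattice $\ZZ^2$ we therefore have
\[ X=\pm\{(1,1),(1,0),(1,-1)\}. \]

Only the two coordinate reflections preserve $X$, and roots are differences
of weights. This leaves the six root systems in the table below. We evaluate
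\eqref{eq:degree} using
\[ \int_0^\infty\!\!\int_0^\infty\xi_1^a\xi_2^b\,e^{-\max(\xi_1,\xi_2)}\,d\xi_1\,d\xi_2=\frac{(a+b+2)!}{(a+1)(b+1)}. \]
\begin{center}
\begin{tabular}{c|c|c}
positive roots & $P$ & $N$\\ \hline
none & $1$ & $8$\\
$(0,2)$ & $\xi_2-2$ & $8$\\
$(2,0)$ & $\xi_1-2$ & $8$\\
$(0,1)$ & $2\xi_2-2$ & $32$\\
$(2,0),(0,2)$ & $(\xi_1-2)(\xi_2-2)$ & $16$\\
$(2,0),(0,1)$ & $(\xi_1-2)(2\xi_2-2)$ & $80$
\end{tabular}
\end{center}
The first three rows have $M=4$, and the others have $M\geq8$. In the first
three rows $X$ determines which irreducible representations occur, and we
obtain the last three groups in the list. This proves
Theorem~\ref{thm:compact}.

\medskip
Theorem~\ref{thm:galois} leaves a factor of two undecided. It has no effect
on the existence of formulas.

\begin{prb}
For a compact group containing $-1$, decide from the weights whether $\Gamma$
is $W(B_M)$ or $W(D_M)$.
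\end{prb}

\section{The special linear and symplectic groups}\label{sec:slsp}

Theorem~\ref{thm:galois} does not cover the non-compact groups studied in
\cite{BD}: the group $\SL_n(\RR)$ preserves no bilinear form for $n\geq3$, and
$\Sp_n(\RR)$, with $n$ even, is classical. Here a small subgroup provides the
obstruction.

Let $H\subseteq G$ be an algebraic subgroup with connected complexification
and Lie algebra $\fh$. Suppose that $H$ lies in a subalgebra
$A\subseteq\End(V)$ that is closed under transposition and whose orthogonal
projection to $\fg$ lies in $\fh$. For $u\in A_\CC$ and $x\in H_\CC$ we have
$x^t(u-x)\in A_\CC$. If this matrix is orthogonal to $\fh$, then it is
orthogonal to $\fg$. So the critical points of $d_u$ on $H_\CC$ are critical
on $G_\CC$. Their incidence variety is irreducible and contains
$(u,x)=(1,1)$, so for general $u\in A_\CC$ they are all non-degenerate on
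$G_\CC$.

Take such a $u$, real and close to $1$. For nearby general real
$u_0\in\End(V)$, these critical points continue to a set $\Omega'$ that is
stable under conjugation and contains the nearest matrix. Every element of the
Galois group for $H$ comes from a loop of general matrices in $A_\CC$. A small
perturbation of that loop, based at $u_0$, gives an element of $\Gamma$ that
permutes $\Omega'$ in the same way. So for non-compact $H$,
Proposition~\ref{prop:obstruction} rules out a closed formula for $G$ provided
that
\begin{enumerate}
\item[(i)] $H$ has ED degree at least $5$, and its Galois group contains the
alternating group;
\item[(ii)] for general real $u\in A$ near $1$, some critical point on $H_\CC$
is not real.
\end{enumerate}

\subsection*{The special linear groups}
Let $n\geq3$, and take $H=\{\diag(t^{1-n},t,\dots,t)\}$ and
$A=\{\diag(a,b,\dots,b)\}$. The critical equation on $H$ is
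\[ t^{2n}-bt^{2n-1}+at^{n-1}-1=0. \]
Its roots form a general line section of the plane curve
$(t^{2n}-1:t^{2n-1}:t^{n-1})$. This parametrisation is birational, since the
ratios of the coordinates determine $t^n$ and then $t^{n-1}$. By the uniform
position lemma \cite[Chapter~III, \S1]{ACGH}, the monodromy group of the line
sections of an irreducible plane curve is the full symmetric group, here
$S_{2n}$. For $a,b>0$, Descartes' rule allows at most three positive roots and
one negative root. So (i) and (ii) hold.

\subsection*{The symplectic groups}
Let $n=2k\geq4$, with the standard symplectic form and inner product. Identify
$\CC$ with the rotation-dilations of $\RR^2$, and take
\begin{align*}
H&=\{\diag(z,I_{k-2},\bar z^{-1},I_{k-2})\mid z\in\CC^*\},\\
A&=\{\diag(z_1,cI_{k-2},z_2,cI_{k-2})\mid z_1,z_2\in\CC,\ c\in\RR\}.
\end{align*}
The projection to $\fg$ sends a matrix $\diag(a,b)$ with $k\times k$ blocks to
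$\frac12\diag(a-b^t,b-a^t)$, so it maps $A$ into $\fh$. On $H_\CC$ we have
coordinates $z,w$, with $w=\bar z$ at the real points. Up to an additive
constant,
\[ \tfrac12d_u=zw+(zw)^{-1}-a_1z-a_2w-a_3z^{-1}-a_4w^{-1}, \]
where the $a_i$ are independent linear forms in $u$.

Compare this with a general Laurent polynomial in the same six monomials. Its
critical points are those for the diagonal torus of $\SU(3)$. By
\eqref{eq:degree} and Theorem~\ref{thm:galois} there are six of them, with
Galois group $S_6$. After adjoining one square root we can rescale $z$, and
the polynomial itself, to make the coefficients of $(zw)^{\pm1}$ equal to
one. Hence (i) holds.

For $u=1$ all $a_i$ equal $1$, and $z=w=e^{\pi i/3}$ is a non-real critical
point. In logarithmic coordinates its Hessian is
$-(\theta_1+\theta_2)^2-\theta_1^2-\theta_2^2$. This form is non-degenerate,
so the critical point persists near $u=1$, and (ii) holds.

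Finally, $\SL_2(\RR)=\Sp_2(\RR)$ has ED degree $4$ by \cite{BD}, so radicals
suffice for it. We arrive at the following theorem.

\begin{thm}
Let $n\geq2$. The group $\SL_n(\RR)$ has a closed formula if and only if
$n=2$. For even $n$, the same holds for $\Sp_n(\RR)$.
\end{thm}

The argument exhibits only a part of the Galois group of these two families.

\begin{prb}
Is the Galois group for $\SL_n(\RR)$ and for $\Sp_n(\RR)$ always the full
symmetric group? Which other non-compact reductive groups have a closed
formula?
\end{prb}

\begin{thebibliography}{DHOST16}

\bibitem[ACGH85]{ACGH}
E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris.
\emph{Geometry of Algebraic Curves, Volume I}. Springer, 1985.

\bibitem[BaD15]{BD}
J.~A. Baaijens and J.~Draisma.
Euclidean distance degrees of real algebraic groups.
\emph{Linear Algebra Appl.}, 467:174--187, 2015.
Numbering as in the May 2014 preprint arXiv:1405.0422.

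\bibitem[Baj88]{Bajaj}
C.~Bajaj.
The algebraic degree of geometric optimization problems.
\emph{Discrete Comput. Geom.}, 3:177--191, 1988.

\bibitem[BiD17]{BikD}
A.~Bik and J.~Draisma.
A note on ED degrees of group-stable subvarieties in polar representations.
arXiv:1708.07696, 2017.

\bibitem[BEK06]{BEK}
S.~Bloch, H.~Esnault, and D.~Kreimer.
On motives associated to graph polynomials.
\emph{Comm. Math. Phys.}, 267:181--225, 2006.

\bibitem[DHOST16]{DHOST}
J.~Draisma, E.~Horobe\c t, G.~Ottaviani, B.~Sturmfels, and R.~R. Thomas.
The Euclidean distance degree of an algebraic variety.
\emph{Found. Comput. Math.}, 16:99--149, 2016.

\bibitem[DLOT16]{DLOT}
D.~Drusvyatskiy, H.-L. Lee, G.~Ottaviani, and R.~R. Thomas.
The Euclidean distance degree of orthogonally invariant matrix varieties.
arXiv:1601.07210, 2016.

\bibitem[Duf25]{Duff}
T.~Duff.
A Galois-theoretic complexity measure for solving systems of algebraic equations.
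arXiv:2503.17884, 2025.

\bibitem[Est19]{Esterov}
A.~Esterov.
Galois theory for general systems of polynomial equations.
\emph{Compos. Math.}, 155:229--245, 2019.

\bibitem[Har79]{Harris}
J.~Harris.
Galois groups of enumerative problems.
\emph{Duke Math. J.}, 46:685--724, 1979.

\bibitem[Kav01]{Kaveh}
K.~Kaveh.
Morse theory and Euler characteristic of sections of spherical varieties.
arXiv:math/0112064, 2001.

\bibitem[Kir06]{Kir}
V.~Kiritchenko.
On intersection indices of subvarieties in reductive groups.
arXiv:math/0605695, 2006.

\bibitem[MRW18]{MRW}
L.~G. Maxim, J.~I. Rodriguez, and B.~Wang.
Euclidean distance degree of the multiview variety.
arXiv:1812.05648, 2018.

\bibitem[NHS07]{NHS}
D.~Nist\'er, R.~Hartley, and H.~Stew\'enius.
Using Galois theory to prove structure from motion algorithms are optimal.
In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2007.

\bibitem[NP26]{NP}
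V.~Noferini and F.~Poloni.
Matrix nearness problems revisited.
arXiv:2610.40313, 2026.

\bibitem[Wan26]{Wang}
R.~T. Wang.
Matrix nearness problems via Lie algebra.
arXiv:2611.28046, 2026.

\end{thebibliography}

\end{document}
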